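\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Glime}{\textsc{Glime}}

\title{No Free Stability: Limits of Seed-Stable,\\ Faithful and Local Explanation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LIME explanations change with the random seed. Many variants try to reduce this effect, often by accepting some bias in exchange. We prove limits on this exchange that hold for every explainer, however adaptive or nonlinear, that evaluates a fixed deterministic model $n$ times. For the Gaussian neighborhood of \Glime{} with $d$ features, any bias level below that of the constant zero explanation forces seed variance $\Omega(d/n)$, which plain averaging attains. For every continuous neighborhood we find the exact optimal variance as the bias tends to zero. For LIME's binary masks and for Shapley values we prove the rate $d/n$ up to a logarithm. Rankings face a stronger obstacle. If an explainer is never worse than random guessing on models with strong attributions, then on some model its top-$K$ sets under two seeds overlap essentially as little as two random sets. This persists up to exponential budgets for masks, and at every finite budget for continuous neighborhoods. We deduce that LIME has a critical kernel width $(\log d)^{-1/2}$, above which stable and faithful rankings cannot be computed with polynomially many queries. The proofs use a fixed-point construction that stops the explainer from using the model itself as a shared seed.
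\end{abstract}

\section{Introduction}
Why do two auditors who run LIME \cite{lime} on the same model and image obtain different explanations? Could a better algorithm, with the same number of model evaluations, make them agree? Could it do so if they accepted a somewhat biased explanation? Many remedies have been proposed, including deterministic neighborhoods \cite{dlime}, learned weights \cite{alime}, adaptive sample sizes \cite{slime} and priors \cite{baylime}.

Tan, Tian and Li \cite{glime} traced much of LIME's instability to its very small sample weights. Their framework, \Glime, moves the weights into the sampling distribution. They measure the benefit by the Jaccard index of the top-$K$ features under independent seeds, and they prove convergence bounds for the two regression procedures. This leaves open how stable \emph{any} explainer can be.

Lower bounds on estimation error do not answer the question. Error is the sum of a systematic part and a seed-dependent part, and stability concerns only the second. A user may be content with a bias of $0.01$ if repeated runs agree to within $10^{-6}$. There are also plausible ways to seek such a guarantee. An explainer can compute its answer from a fixed set of perturbations, check that answer on fresh samples, and move to another fixed set only if the check fails. This explainer is accurate on every model, and on most models its output hardly depends on the seed.

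We show that no such scheme improves substantially on plain averaging in the worst case. Our contributions are the following.
\begin{itemize}
\item We determine the least seed variance of a faithful explainer. For the continuous neighborhoods of \Glime{} it is of order $d/n$ even when a constant bias is allowed, and the leading constant at small bias is that of plain averaging. For binary masks and Shapley values our lower bound loses one logarithm (Section~\ref{sec:var}).
\item We prove that every ranking method is either worse than chance on some model with strong attributions, or as unstable as chance on some model, unless its budget is exponential. One theorem covers the Jaccard index, Spearman correlation, sign agreement and cosine similarity (Section~\ref{sec:rank}).
\item We locate the kernel width at which stable LIME rankings become impossible with polynomially many queries (Section~\ref{sec:width}).
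\item We give a general method for proving such bounds against adaptive algorithms (Section~\ref{sec:tool}). It also shows that $d+1$ canonical answers, as in Goldreich's algorithm for estimating $d$ averages \cite{goldreich}, is optimal for efficient adaptive query algorithms (Section~\ref{sec:list}).
\end{itemize}

\section{Preliminary}
\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, $y_+=\max(y,0)$ and $r(y)=\min(y_+,1)$. A \emph{model} is a measurable function $f:\R^d\to[0,1]$, where $f(\z)$ is the prediction after the explained input has been perturbed by $\z$. It is \emph{Boolean} if its values lie in $\{0,1\}$. All our lower bounds use only Boolean models.

\subsection{A brief introduction to \Glime}
\textbf{Feature attributions.} Perturbations follow a distribution $\cP$ on $\R^d$. Throughout, $\cP$ either has finite support or has no atoms, and
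\[
\E\z=0,\qquad \E\z\z^\top\preceq \mathbf I,\qquad \alpha:=\max_{\z}\cP(\{\z\}).
\]
The explanation of $f$ is
\[
\w(f)=\E_{\z\sim\cP}[\z f(\z)].
\]
When the covariance is $\mathbf I$, this is the slope of the best affine approximation to $f$ in $L^2(\cP)$. It is thus the large-sample \Glime{} explanation, with a fitted intercept and standardized features. Cauchy--Schwarz gives
\begin{equation}\label{eq:bessel}
\|\w(g)\|\le \|g\|_{L^2(\cP)}
\end{equation}
for any bounded $g$. In particular $\|\w(f)\|=\|\w(f-\frac12)\|\le\frac12$.

\textbf{Sampling distributions.} In \textsc{Glime-Gauss}, \textsc{Glime-Laplace} and \textsc{Glime-Uniform}, the coordinates are independent with the named law and unit variance. The first is SmoothGrad \cite{smoothgrad} up to scaling. LIME with kernel width $\sigma$ has the same limit as \textsc{Glime-Binomial} \cite{glime}, which deletes features independently with probability
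\[
p=1/(1+e^{1/\sigma^2}).
\]
Here $z_i=-\sqrt{(1-p)/p}$ for a deleted feature and $z_i=\sqrt{p/(1-p)}$ otherwise. We call the case $p=\frac12$ \emph{uniform masks}. Appendix~\ref{app:dist} shows how Shapley values \cite{shap} fit the same setting.

\textbf{Explainers.} An \emph{$n$-query explainer} draws a seed $\omega$, evaluates $f$ at no more than $n\ge1$ adaptively chosen points, and returns a vector $\hat\w(f,\omega)$. It knows $\cP$, may query anywhere, and may perform any measurable computation. Its \emph{bias} and \emph{seed variance} are
\[
\sup_f\|\E_\omega\hat\w-\w(f)\|\qquad\text{and}\qquad \sup_f\E_\omega\|\hat\w-\E_\omega\hat\w\|^2 .
\]
The mean squared distance between two runs on a model is twice the variance on that model. Let $V^*(n,b)$ be the infimum of the seed variance over $n$-query explainers with bias at most $b$.

Our benchmark is \Glime{} with the known covariance in place of the empirical one. This \emph{plain average},
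\begin{equation}\label{eq:avg}
\hat\w=\frac1n\sum_{i=1}^n\z_i\Big(f(\z_i)-\frac12\Big),\qquad \z_i\sim\cP\text{ independent},
\end{equation}
is unbiased and has seed variance at most $d/(4n)$.

\subsection{Error bounds do not control stability}
A bound $b^2+V\ge cd/n$ on the mean squared error says nothing about the variance $V$ once $b^2\ge cd/n$. The usual proof of such a bound does not adapt either. It draws a random model and then fixes the seed, which makes the seed variance zero. In fact no single distribution on models is hard for all explainers: for any such distribution, \eqref{eq:avg} with a suitable fixed seed is accurate on average and perfectly stable. The hard models must be built from the explainer.

\section{A general lower bound framework: self-consistent models}\label{sec:tool}
\subsection{An explainer can use the model as a shared seed}
We work with Boolean models that are constant on finitely many disjoint \emph{cells} $j\in J$ of positive mass and vanish on the remaining null set. Let $P_j$ be the mass of cell $j$ and $\ba_j=\E[\z\mid \z\in j]$. Then $\w(f)=\sum_jP_j\ba_jf_j$ and $\sum_jP_j\ba_j\ba_j^\top\preceq\mathbf I$.

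If $\cP$ has finite support, the cells are its atoms. If $\cP$ has no atoms, then for each $\zeta>0$ we can arrange
\begin{equation}\label{eq:cells}
\max_jP_j\le\zeta,\qquad \E\|\z-\ba_{j(\z)}\|\le\zeta,
\end{equation}
by cutting a large box into small cubes and taking its complement as one more cell. On these models an explainer is a random decision tree of depth at most $n$ on $\{0,1\}^J$. We may assume that it never reads a cell twice.

For $\mu\in[0,1]^J$, write $f\sim\mu$ if the $f_j$ are independent with means $\mu_j$. Let $q_j(\mu)$ be the probability that a run on $f\sim\mu$ reads cell $j$. It is a polynomial in $\mu$, and $\sum_jq_j(\mu)\le n$.

Two runs see the same $f$, so a random value that both read acts as a common coin. The next lemma says that this is their only way to coordinate. Its proof uses the two-run coupling of Benjamini, Schramm and Wilson \cite{bsw} (see Appendix~\ref{app:tool}).

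\begin{lemma}\label{lem:couple}
Let $A(f,\omega)$ be the vector output of a random decision tree. Put $m(f)=\E_\omega A$, $\Gamma=\max_f\E_\omega\|A\|^2$ and $\delta(\mu)=2\sum_j\mu_j(1-\mu_j)q_j(\mu)^2$. If $\Gamma<\infty$, then
\[
\E_{f\sim\mu}\|m(f)-\E m\|^2\le 2\Gamma\sqrt{\delta(\mu)}.
\]
If $\|A\|\le1$ always, the left side is at most $2\delta(\mu)$.
\end{lemma}

\subsection{A fixed point removes the shared randomness}
We would like to set $f=0$ on the cells that are read often. Doing so changes the answers, and an adaptive explainer then favors other cells. Anticipating all $2^n$ answer sequences is impossible with $2^d$ masks. We instead multiply each $\mu_j$ by a factor $x_j\in[0,1]$ and choose all the factors at once, to be consistent with the query probabilities that they induce. A further parameter $\bv$ of the model can be chosen in the same step.

\begin{lemma}\label{lem:fix}
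Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space. Let $T:\mathcal K\times[0,1]^J\to\mathcal K$ and $Q_j:\mathcal K\times[0,1]^J\to[0,\infty)$ be continuous, with $\sum_jQ_j\le n$. For every $\tau>0$ there is a point $(\bv,x)$ such that
\[
T(\bv,x)=\bv,\qquad Q_j(\bv,x)<2\tau\ \text{ whenever }x_j>0,
\]
and the set $H=\{j:x_j<1\}$ has at most $n/\tau$ elements.
\end{lemma}

With $Q_j=q_j$, we obtain $\delta\le n\tau$ after altering a set of mass at most $\alpha n/\tau$. Both can be small when $n^2\alpha$ is small, however adaptive the explainer is.

\section{Limits of stable and faithful explanations}
\subsection{Bias buys almost no reduction in seed variance}\label{sec:var}
Let $G,G_1,G_2,\dots$ be independent standard Gaussians, and define
\[
\psi(y)=\tfrac12(1+\tanh y),\quad \kappa(t)=\E\psi'(tG),\quad L_k=\E\|(z_1,\dots,z_k)\|,\quad \chi_k=\E\|(G_1,\dots,G_k)\|\le\sqrt k .
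\]
Our first theorem applies to every sampling distribution (see Appendix~\ref{app:var} for the proof).

\begin{theorem}\label{thm:var}
Suppose an $n$-query explainer has bias at most $b\le\frac12$ and seed variance at most $V<\infty$. For all $1\le k\le d$ and $t>0$,
\[
\sqrt{n\big(V+2(V+1)\varepsilon\big)}\ \ge\ \kappa(t)L_k-\frac{(b+\varepsilon)\chi_k}{t},
\qquad\text{where}\quad \varepsilon^4=\alpha n^2\Big(4+\frac{4t^2n}{k}\Big)^{k/2}.
\]
\end{theorem}

\textbf{Continuous neighborhoods.} Here $\varepsilon=0$, and we can take $k=d$.

\begin{corollary}\label{cor:cont}
Suppose $\cP$ has no atoms and put $L=\E\|\z\|$. For all $n\ge1$ and $b\ge0$,
\[
\Big(1-3\big(b\sqrt d/L\big)^{2/3}\Big)_+^2\ \frac{L^2}{4n}\ \le\ V^*(n,b)\ \le\ \frac{L^2}{4n}.
\]
For the Gaussian, Laplace and uniform neighborhoods, $d-5\le L^2\le d$. For the Gaussian neighborhood, moreover, for all $n$ and $d$,
\[
V^*(n,b)\ge c(b)\,\frac dn\ \text{ with }c(b)>0\quad\text{if }b<\frac1{\sqrt{2\pi}},\qquad\qquad V^*(n,b)=0\quad\text{if }b\ge\frac1{\sqrt{2\pi}} .
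\]
\end{corollary}

For small bias and large $d$, the plain average is therefore the most stable explainer, including the leading constant. The number $1/\sqrt{2\pi}$ is the bias of the explainer that always returns zero. In the Gaussian case the order $d/n$ persists until the permitted bias is so large that the model can be ignored.

\textbf{Binary masks.} With finitely many perturbations the budget must be bounded, since enumeration is exact.

\begin{corollary}\label{cor:disc}
Fix $h,\ell>0$. There are $c>0$ and $d_0$, depending only on $h$ and $\ell$, with the following property. If $d\ge d_0$, $\alpha\le e^{-hd}$, $\E|z_i|\ge\ell$ for all $i$, $b\le\ell/8$ and $d\le n\le e^{cd}$, then
\[
\frac{c\,d}{n\log(e+b^2n/d)}\ \le\ V^*(n,b)\ \le\ \frac d{4n}.
\]
For explainers whose query points do not depend on the answers, the logarithm can be removed.
\end{corollary}

This covers LIME at every fixed kernel width, and the lower bound also covers Shapley values. To reduce the variance below $d/n$ by a large factor $F$, an explainer must accept a squared bias of at least $\min\{e^{\Omega(F)}d/n,\ \ell^2/64\}$.

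\subsection{Rankings under two seeds can agree no better than chance}\label{sec:rank}
Users often see a ranking instead of a vector. Let $\mathcal E\ne\{0\}$ be a subspace of $\R^d$ with orthogonal projection $\Pi$. A \emph{report} is an output $Y(f,\omega)\in\mathcal E$ with $\|Y\|\le1$. Write $\y(f)=\E_\omega Y$. The \emph{agreement} of two independent runs is
\[
\E\langle Y(f,\omega),Y(f,\omega')\rangle=\|\y(f)\|^2\ge0 .
\]
A set $S$ of $K$ features, $1\le K<d$, corresponds to the report
\begin{equation}\label{eq:topk}
Y=\frac{\mathbf 1_S-(K/d)\mathbf 1}{\sqrt{K(1-K/d)}}\in\mathcal E=\mathbf 1^\perp,\qquad\text{with}\qquad \langle Y,Y'\rangle=\frac{|S\cap S'|-K^2/d}{K(1-K/d)}.
\end{equation}
Centered and normalized rank vectors give Spearman correlation in the same way. Normalized sign vectors give sign agreement, and unit vectors give cosine similarity.

The report is \emph{worse than chance} on $f$ if $\langle\y(f),\w(f)\rangle<0$. For \eqref{eq:topk}, this means that the selected features have lower average true attribution than randomly selected ones. The scale of a strong explanation is
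\[
\rho=\min_{\bv\in\mathcal E,\ \|\bv\|=1}\E\langle\bv,\z\rangle_+\ \le\ \tfrac12 .
\]
We assume $\rho>0$. It is bounded below independently of $d$ in all our examples when $\sigma$ is fixed (Appendix~\ref{app:dist}). The following theorem is proved in Appendix~\ref{app:rank}.

\begin{theorem}\label{thm:rank}
Let $\beta,\eta\in(0,1]$ satisfy
\[
\alpha\le\frac{\beta\rho^2}{64d},\qquad \beta n^2\alpha\le2^{-14}\eta\rho^4 .
\]
For every $n$-query report there is a Boolean model $f$ with $\E_{\cP}f\le4\beta$ for which at least one of the following holds:
\begin{enumerate}
\item[(i)] $\|\Pi\w(f)\|\ge\beta\rho/4$ and the report is worse than chance on $f$;
\item[(ii)] the agreement of two independent runs on $f$ is at most $\eta$.
\end{enumerate}
\end{theorem}

Call a report \emph{sound} if it is not worse than chance on any Boolean model with $\|\Pi\w(f)\|\ge\rho/4$. This weak requirement excludes (i) when $\beta=1$. The top-$K$ set of the plain average is sound once $n\ge16d^3/\rho^2$ (Lemma~\ref{lem:sound}).

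\begin{corollary}\label{cor:jac}
Let $\eta\in(0,1]$. Every sound $n$-query top-$K$ explainer has a Boolean model on which two independent runs satisfy
\begin{equation}\label{eq:jac}
\E|S\cap S'|\le \frac{K^2}d+\eta K,\qquad \E\,\frac{|S\cap S'|}{|S\cup S'|}\le\frac Kd+\eta,
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] the Gaussian, Laplace or uniform neighborhood, with any finite $n$;
\item[(b)] uniform masks, with $d$ large and $n\le c\sqrt\eta\,2^{d/2}$;
\item[(c)] LIME at a fixed $\sigma$, or Shapley values, with $d$ large and $n\le\sqrt\eta\,e^{cd}$.
\end{enumerate}
The constant $c>0$ depends at most on $\sigma$.
\end{corollary}

By \eqref{eq:topk}, no distribution on $K$-sets has expected overlap below $K^2/d$, so this is the greatest possible instability up to $\eta$. If the explainer is accurate, the bad model must have nearly tied attributions. The theorem shows that no tie-breaking rule repairs this, even one that can override differences of constant norm and can choose its own queries.

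For explainers about as accurate as Monte Carlo, smaller values of $\beta$ give the optimal exponent.

\begin{corollary}\label{cor:tight}
Consider uniform masks, $A\ge1$ and $\eta\in(0,1]$. Suppose an $n$-query explainer satisfies $\E\|\hat\w-\w(f)\|^2\le A\,d\,\E_\cP f/n$ on all Boolean models, as $\frac1n\sum_i\z_if(\z_i)$ does with $A=1$. If
\[
CAd^3\le n\le c\,\eta\,2^d/(Ad^3),
\]
then its top-$K$ sets satisfy \eqref{eq:jac} on some Boolean model. Here $c,C>0$ are absolute constants.
\end{corollary}

Since $2^d$ queries give an exact deterministic ranking, the upper limit is tight up to a polynomial in $d$.

\subsection{LIME has a critical kernel width}\label{sec:width}
A very local neighborhood can be nearly enumerated, and Theorem~\ref{thm:rank} identifies where this ceases to help (see Appendix~\ref{app:cors}).

\begin{theorem}\label{thm:width}
Fix $\nu\in(0,1)$. For all sufficiently large $d$ and all $1\le K<d$, the following holds for LIME with kernel width $\sigma>0$.
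\begin{enumerate}
\item[(a)] If $\sigma^2\le(1-\nu)/\log d$, there is a sound deterministic top-$K$ explainer with at most $(d+1)^{\lceil4/\nu\rceil}$ queries. Its Jaccard index is $1$ on every model.
\item[(b)] If $\sigma^2\ge(1+\nu)/\log d$, every sound top-$K$ explainer with at most $\exp(d^{\nu/2}/5)$ queries has expected Jaccard index at most $K/d+d^{-2}$ on some Boolean model.
\end{enumerate}
\end{theorem}

The original LIME algorithm becomes less stable as $\sigma$ decreases \cite{optilime,glime}. For the best explainer, the worst case moves in the opposite direction.

\subsection{Adaptive algorithms need $d+1$ canonical answers}\label{sec:list}
Suppose an algorithm has query access to $g_1,\dots,g_d:\{1,\dots,N\}\to\{0,1\}$ and must estimate their averages. Fix $\gamma\in(0,\frac12)$ and call an output \emph{accurate} if every coordinate has error at most $\frac12-\gamma$. The algorithm is \emph{$k$-pseudodeterministic} if each input has a set of at most $k$ accurate outputs with total probability at least $(k+1)/(k+2)$. Goldreich \cite{goldreich} achieved $k=d+1$ with a number of queries independent of $N$.

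\begin{theorem}\label{thm:list}
Every adaptive $n$-query algorithm has an input on which each accurate output has probability at most
\[
\frac1{d+1}+\frac{2n}{\sqrt{\gamma N}} .
\]
Hence a $d$-pseudodeterministic algorithm needs at least $\sqrt{\gamma N}/(2d(d+1)(d+2))$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:list}.

\section{Related work}
\textbf{Instability of local explanations.} Seed dependence is well documented for LIME \cite{dlime,slime,glime} and SHAP \cite{hwang}. Garreau and Mardaoui \cite{garreau} and Tan et al.\ \cite{glime} prove concentration for particular estimators. Li, Yu and Low \cite{adalina} give Shapley estimators with query cost linear in $d$, and Karakaya and Ercetin \cite{channel} study information limits on recovering explanations from masks. These results concern the distance to the target. Our bounds concern the distance between runs, and they remain valid at constant bias. A method that changes the target to an enumerable neighborhood, such as DLIME \cite{dlime}, is consistent with them.

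\textbf{Impossibility results for attributions.} Bilodeau et al.\ \cite{bilodeau} limit what exact attributions reveal about a model. Caraker et al.\ \cite{caraker} study rankings that change when the model is retrained. In our setting the model is fixed and only the explainer's seed changes.

\textbf{Bias and variance.} Optimal variance under exact unbiasedness is a classical subject in survey sampling \cite{godambe}, as is optimal total error in Monte Carlo integration \cite{mathe}. Low \cite{low} and Derumigny and Schmidt-Hieber \cite{derumigny} prove bias--variance lower bounds when the data are random. Our last step, an averaged Cram\'er--Rao inequality, is standard in that setting (see also \cite{gill}). Applied alone, it bounds the variance over the model and the seed together. The new step is to force this variance onto the seed. We use an argument of Kakade and Ng \cite{kakade} to compare likelihoods.

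\textbf{Replicability and pseudodeterminism.} Topological lower bounds on list size are known for rounding schemes \cite{rounding} and for algorithms that draw fresh samples \cite{dixon,chase,price}. They inspired the role of the parameter $\bv$ in Theorems~\ref{thm:rank} and~\ref{thm:list}. With fresh samples, two runs cannot coordinate through the input, whereas with queries they can. For a single average, Goldreich, Goldwasser and Ron \cite{ggr} prove a linear query bound, which is stronger than the case $d=1$ of Theorem~\ref{thm:list}. Treating frequently asked queries separately goes back at least to Impagliazzo and Rudich \cite{ir}. We are not aware of an earlier use of one fixed point to select both those queries and the hard instance.

\section{Conclusion}
For a given neighborhood, the seed variance of plain averaging is essentially the least that a faithful black-box explainer can guarantee. Guaranteed stable rankings require a neighborhood small enough to be nearly enumerated, up to polynomial factors in the settings above. Two quantitative gaps remain. We do not know whether adaptive explainers can gain the logarithm in Corollary~\ref{cor:disc}, or whether soundness alone forces nearly $2^d$ queries in Corollary~\ref{cor:jac}(b). Our results are worst-case statements about function evaluations. They leave room for methods that assume structure in the model or inspect its parameters.

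\appendix
\section{More discussions}
\subsection{Parameters of the sampling distributions}\label{app:dist}
We use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
(\E|X|)^2\ge(\E X^2)^3/\E X^4 .
\end{equation}

\textbf{Independent coordinates.} Suppose the $z_i$ are i.i.d.\ with variance one and fourth moment $m_4$. For a unit vector $\bv$ we have $\E\langle\bv,\z\rangle^4\le\max(3,m_4)$. Also $\E\|\z\|^4=d^2+d(m_4-1)$. Since $\E X_+=\frac12\E|X|$ for centered $X$, \eqref{eq:holder} gives
\[
\rho\ge\frac1{2\sqrt{\max(3,m_4)}},\qquad L^2\ge\frac{d^2}{d+m_4-1}\ge d-m_4+1 .
\]
The Gaussian, Laplace and uniform laws have $m_4=3$, $6$ and $9/5$. For LIME, $p\le\frac12$ and $m_4=(p^3+(1-p)^3)/(p(1-p))\le1/p$. Hence
\begin{equation}\label{eq:binom}
\alpha=(1-p)^d\le e^{-pd},\qquad \E|z_i|=2\sqrt{p(1-p)},\qquad \rho\ge\sqrt p/3 .
\end{equation}

\textbf{Shapley values.} Let $d\ge4$. Draw $s$ uniformly from the $m$ integers in $[d/4,3d/4]$, and then a uniform coalition $S$ of size $s$. Put $z_i=d/(3s)$ for $i\in S$ and $z_i=-d/(3(d-s))$ otherwise. For a game $f$ that vanishes on all other coalition sizes, the Shapley value is
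\[
\phi_i(f)=\sum_{S\ni i}\frac{f(S)}{|S|\binom d{|S|}}-\sum_{S\not\ni i}\frac{f(S)}{(d-|S|)\binom d{|S|}}=\frac{3m}d\,w_i(f).
\]
The factor $3m/d$ lies in $[3/4,9/4]$. Our hard models vanish outside the support of $\cP$, so the lower bounds transfer to Shapley values after this rescaling.

Given $s$, the vector $\z$ has mean zero and covariance $\frac{d^3}{9s(d-s)(d-1)}\Pi$, where $\Pi$ projects onto $\mathbf 1^\perp$. The scalar lies in $[4/9,1]$. Moreover $\alpha\le2^{-d/4}$ and $|z_i|\ge4/9$. For a unit $\bv\perp\mathbf 1$,
\[
\langle\bv,\z\rangle=\frac{d^2}{3s(d-s)}\sum_{i\in S}v_i,\qquad \frac{d^2}{3s(d-s)}\le\frac{16}9 .
\]
The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{hoeffding}. Thus $\E(\sum_{i\in S}v_i)^4\le s/d+3(s/d)^2\le4$. By \eqref{eq:holder}, $\rho$ is at least an absolute constant for $\mathcal E=\mathbf 1^\perp$.

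\subsection{The variance bound holds near every model}
Fix a model $f_0$ and $0<a\le1$. Suppose an $n$-query explainer has bias at most $ab$ on the models within uniform distance $a$ of $f_0$. Then
\[
g\longmapsto a^{-1}\big(\hat\w((1-a)f_0+ag)-(1-a)\w(f_0)\big)
\]
is an $n$-query explainer with bias at most $b$. The supremum of the original explainer's variance over these nearby models is therefore at least $a^2V^*(n,b)$.

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:couple} and Lemma~\ref{lem:fix}}\label{app:tool}
\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Take independent $f,g\sim\mu$ and independent seeds $\omega,\omega'$. Let $I$ and $I'$ be the sets of cells read in the runs $(f,\omega)$ and $(g,\omega')$. Define $f'$ to equal $f$ on $I$ and $g$ elsewhere.

Given $\omega$ and the answers in the first run, the unread values of $f$ are independent with means $\mu_j$. Replacing them by those of $g$ preserves the law. So $f'\sim\mu$, independently of $(\omega,\omega')$. Put
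\[
X=A(f,\omega)=A(f',\omega),\qquad X'=A(f',\omega'),\qquad X''=A(g,\omega').
\]
Then $X,X'$ are two runs on a common model, while $X,X''$ are independent. Hence
\begin{equation}\label{eq:diff}
\E\|m(f)-\E m\|^2=\E\langle X,X'\rangle-\E\langle X,X''\rangle .
\end{equation}
We have $X'=X''$ unless some $j\in I\cap I'$ has $f_j\ne g_j$. The event $j\in I$ does not depend on $f_j$, and the event $j\in I'$ does not depend on $g_j$. By a union bound, the exceptional event has probability at most $\delta(\mu)$.

If $\|A\|\le1$, this bounds \eqref{eq:diff} by $2\delta(\mu)$. In general, both $\E[\|X\|^2\|X'\|^2]$ and $\E[\|X\|^2\|X''\|^2]$ are at most $\Gamma^2$, the first by conditioning on $f'$. Cauchy--Schwarz on the exceptional event gives $2\Gamma\sqrt{\delta(\mu)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
The map $(\bv,x)\mapsto\big(T(\bv,x),\,(r(2-Q_j(\bv,x)/\tau))_{j\in J}\big)$ is a continuous self-map of $\mathcal K\times[0,1]^J$. It has a fixed point by Brouwer's theorem. At that point $x_j>0$ implies $Q_j<2\tau$, and $x_j<1$ implies $Q_j>\tau$. Since $\sum_jQ_j\le n$, we get $|H|\le n/\tau$.
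\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}
We prove the inequality for cells of mass at most $\alpha>0$, with $L_k=\sum_jP_j\|\Pi_k\ba_j\|$, where $\Pi_k$ keeps the first $k$ coordinates. This is the theorem when $\cP$ has finite support. When $\cP$ has no atoms, apply it to the cells in \eqref{eq:cells} and let $\zeta\to0$.

\textbf{A family of random models.} Let $\bu_j=\Pi_k\ba_j/\|\Pi_k\ba_j\|$, with $\bu_j=0$ if the denominator vanishes. For $\theta\in\R^k\subseteq\R^d$ and $x\in[0,1]^J$ define
\[
\mu_j^\theta=x_j\,\psi(\langle\theta,\bu_j\rangle).
\]
Draw $\theta$ from $\pi=\mathcal N(0,t^2\mathbf I_k)$. Put
\[
\Lambda=(1+t^2n/k)^{k/2},\qquad \tau=\sqrt{\alpha/(2^k\Lambda)},\qquad\text{so that}\qquad \alpha n/\tau=2^k\Lambda n\tau=\varepsilon^2 .
\]
Apply Lemma~\ref{lem:fix} with $\mathcal K$ a point and $Q_j(x)=\E_\pi q_j(\mu^\theta)$, and fix the resulting $x$. Then $\cP(H)\le\varepsilon^2$, and $Q_j<2\tau$ whenever $x_j>0$. Cells with $x_j=0$ always return zero, and we omit them from likelihoods.

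We will use $\psi'=2\psi(1-\psi)$, which gives
\[
(\log\psi)''=(\log(1-\psi))''=-4\psi(1-\psi)\ge-1 .
\]

\textbf{Query probabilities at a given $\theta$.} Fix a seed and a leaf of its decision tree that can be reached with positive probability. Let $W(\theta)$ be the probability that $f\sim\mu^\theta$ reaches it. Then $\log W$ is a sum of at most $n$ terms $g(\langle\theta,\bu_j\rangle)$, with $g=\log(x_j\psi)$ or $g=\log(1-x_j\psi)$. In both cases $g''\ge-1$. For the second case, note that
\[
e^{y^2/2}(1-x_j\psi(y))=(1-x_j)e^{y^2/2}+x_je^{y^2/2}(1-\psi(y))
\]
is a sum of log-convex functions and is therefore log-convex.

Let $\pi'=\mathcal N(\theta,s^2\mathbf I_k)$ with $s^2=t^2/(1+t^2n/k)$. Taylor's theorem gives $\E_{\pi'}\log W\ge\log W(\theta)-ns^2/2$. By Jensen's inequality,
\begin{align*}
\log\E_\pi W&\ge\E_{\pi'}\log W-\mathrm{KL}(\pi'\|\pi)\\
&\ge\log W(\theta)-\frac{ns^2}2-\frac{\|\theta\|^2}{2t^2}-\frac k2\Big(\frac{s^2}{t^2}-1-\log\frac{s^2}{t^2}\Big)
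=\log W(\theta)-\frac{\|\theta\|^2}{2t^2}-\log\Lambda .
\end{align*}
Exponentiate, sum over the leaves whose paths read $j$, and average over the seed. This yields
\[
q_j(\mu^\theta)\le\Lambda e^{\|\theta\|^2/(2t^2)}Q_j .
\]
Since $\mu_j(1-\mu_j)\le\frac14$ and $\sum_jq_j\le n$, we get $\delta(\mu^\theta)\le n\tau\Lambda e^{\|\theta\|^2/(2t^2)}$. As $\E e^{G^2/4}=\sqrt2$,
\begin{equation}\label{eq:delta}
\E_\pi\sqrt{\delta(\mu^\theta)}\le\sqrt{2^k\Lambda n\tau}=\varepsilon .
\end{equation}

\textbf{Almost all the variance comes from the seed.} Let $M(\theta)=\E\hat\w$ and $V_\theta=\E\|\hat\w-M(\theta)\|^2$, where both expectations are over the seed and $f\sim\mu^\theta$. For every $f$ we have $\E_\omega\|\hat\w\|^2\le V+(\frac12+b)^2\le V+1$. The law of total variance, Lemma~\ref{lem:couple} and \eqref{eq:delta} give
\begin{equation}\label{eq:total}
\E_\pi V_\theta\le V+2(V+1)\varepsilon .
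\end{equation}

\textbf{Small variance makes $M$ respond slowly.} At the leaf reached by a run, the score $\mathbf s=\nabla_\theta\log W$ is the sum over the cells read of
\[
\frac{f_j-\mu_j^\theta}{\mu_j^\theta(1-\mu_j^\theta)}\,x_j\psi'(\langle\theta,\bu_j\rangle)\,\bu_j .
\]
Taken in the order of the queries, these terms are martingale differences of norm at most $2$. Each has conditional second moment at most
\[
\frac{x_j\psi'^2}{\psi(1-x_j\psi)}\le\frac{\psi'^2}{\psi(1-\psi)}=4\psi(1-\psi)\le1 .
\]
So $\E\mathbf s=0$ and $\E\|\mathbf s\|^2\le n$.

The sum of $\|\hat\w\|$ over the leaves of a tree is at most $\sum_{f\in\{0,1\}^J}\|\hat\w(f,\omega)\|$, which is integrable in $\omega$. We may therefore differentiate under the expectation, and $M$ has bounded derivatives. We obtain
\[
\sum_{i\le k}\partial_iM_i(\theta)=\E\langle\hat\w-M(\theta),\mathbf s\rangle\le\sqrt{nV_\theta}.
\]
Gaussian integration by parts and Jensen's inequality now give
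\begin{equation}\label{eq:upper}
\E_\pi\langle\theta,M(\theta)\rangle=t^2\,\E_\pi\sum_{i\le k}\partial_iM_i(\theta)\le t^2\sqrt{n\,\E_\pi V_\theta}.
\end{equation}

\textbf{Small bias makes $M$ respond quickly.} By linearity of $\w$, we have $\|M(\theta)-\w(\mu^\theta)\|\le b$. By \eqref{eq:bessel}, $\w(\mu^\theta)$ is within $\sqrt{\cP(H)}\le\varepsilon$ of $\sum_jP_j\ba_j\psi(\langle\theta,\bu_j\rangle)$. Integration by parts in one variable gives
\[
\E_\pi\big[\langle\theta,\ba_j\rangle\,\psi(\langle\theta,\bu_j\rangle)\big]=t^2\kappa(t)\|\Pi_k\ba_j\| .
\]
Since $\E_\pi\|\theta\|=t\chi_k$, it follows that
\[
\E_\pi\langle\theta,M(\theta)\rangle\ge t^2\kappa(t)L_k-(b+\varepsilon)t\chi_k .
\]
Combining this with \eqref{eq:total} and \eqref{eq:upper} proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:cont} and Corollary~\ref{cor:disc}}
From $\cosh y\le e^{y^2/2}$ we get $\psi'(y)\ge\frac12e^{-y^2}$. Therefore
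\begin{equation}\label{eq:kappa}
\kappa(t)\ge\frac1{2\sqrt{1+2t^2}}\ge\frac{1-t^2}2 .
\end{equation}
Also $t\kappa(t)=\E[G\psi(tG)]\to\E G_+=1/\sqrt{2\pi}$ as $t\to\infty$.

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
For the upper bound, draw $n$ points with density $\|\z\|/L$ relative to $\cP$ and average $L(f(\z)-\frac12)\z/\|\z\|$. Each term has mean $\w(f)$ and norm at most $L/2$.

For the lower bound put $u=b\sqrt d/L\ge b$. We may assume $3u^{2/3}<1$, so $b<\frac12$. Theorem~\ref{thm:var} with $k=d$ and \eqref{eq:kappa} give $2\sqrt{nV}/L\ge1-t^2-2u/t$. Take $t=u^{1/3}$, or let $t\to0$ if $u=0$. The estimates for $L$ are in Appendix~\ref{app:dist}.

In the Gaussian case $L_d=\chi_d\ge\sqrt{2d/\pi}$, and the theorem reads $\sqrt{nV}\ge\chi_d\,(t\kappa(t)-b)/t$. If $b<1/\sqrt{2\pi}$, the last factor is positive for some $t$ depending only on $b$. Finally $\sup_f\|\w(f)\|=\E G_+=1/\sqrt{2\pi}$, so the constant zero explainer has exactly this bias.
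\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
The upper bound comes from \eqref{eq:avg}. For the lower bound we may assume $V\le1$, because $n\ge d$. Note that $\ell\le1$ and $L_k\ge\ell\sqrt k$. Choose $c_1\in(0,1]$ with $c_1(2+\log(8/c_1))\le h/2$, and take $c\le\min(h/16,c_1/2)$. Set
\[
t=\max\big(8b/\ell,\sqrt{d/n}\big)\le1,\qquad \lambda=\log(et^2n/d)\ge1,\qquad k=\lfloor c_1d/\lambda\rfloor .
\]
For large $d$ we have $\lambda\le1+cd\le c_1d$, so $k\ge1$ and $k\ge c_1d/(2\lambda)$. The function $y\mapsto y\log(4+4t^2n/y)$ is increasing. Evaluating it at $c_1d/\lambda$ gives
\[
\frac k2\log\Big(4+\frac{4t^2n}k\Big)\le\frac{c_1d}{2\lambda}\Big(2\lambda+\log\frac8{c_1}\Big)\le\frac{hd}4 .
\]
Thus $\varepsilon^4\le e^{-hd/2}$, and $\varepsilon/t\le n\varepsilon\le e^{-hd/16}$.

By \eqref{eq:kappa}, $\kappa(t)>0.28$. Also $b/t\le\ell/8$. For large $d$ the right side of Theorem~\ref{thm:var} is therefore at least $\ell\sqrt k/8$, and
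\[
nV\ge\frac{\ell^2k}{64}-4n\varepsilon\ge\frac{\ell^2k}{128}\ge\frac{c_1\ell^2d}{256\lambda}.
\]
Since $\lambda\le C_\ell\log(e+b^2n/d)$, the claim follows after decreasing $c$.

If the query points do not depend on the answers, then $q_j(\mu^\theta)=Q_j$ for all $\theta$. With $\tau=\sqrt\alpha$, the proof of Theorem~\ref{thm:var} holds with $\varepsilon^4=\alpha n^2$. We may then take $k=d$ and $t=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
If $\cP$ has no atoms, choose $\zeta\le\rho/8$ in \eqref{eq:cells} so small that both hypotheses hold with $\zeta$ in place of $\alpha$, and write $\alpha$ for $\zeta$. In either case $P_j\le\alpha$, and $\sum_jP_j\langle\bv,\ba_j\rangle_+\ge7\rho/8$ for every unit $\bv\in\mathcal E$.

\textbf{A model that opposes the mean report.} Let $\mathcal K$ be the unit ball of $\mathcal E$. Put
\[
\mu_j(\bv,x)=\beta\,x_j\,r\big(2\langle\bv,\ba_j\rangle/\rho\big),\qquad \bar\y(\bv,x)=\E_{f\sim\mu(\bv,x)}\y(f),\qquad \tau=\frac{\eta\rho^2}{800\beta n}.
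\]
Let $T(\bv,x)$ be the point of $\mathcal K$ nearest to $\bv-\bar\y(\bv,x)$, and let $Q_j=q_j(\mu(\bv,x))$. These maps are continuous. Fix the point supplied by Lemma~\ref{lem:fix}. Then
\[
\delta(\mu)\le4\beta\tau n,\qquad \cP(H)\le\frac{\alpha n}\tau=\frac{800\beta n^2\alpha}{\eta\rho^2}\le\frac{\rho^2}{16}.
\]
The equation $T(\bv,x)=\bv$ says that either $\bar\y=0$, or $\|\bv\|=1$ and $\bar\y=-s\bv$ for some $s>0$.

In the second case the true explanation points along $\bv$. Indeed, $y_+-\rho/8\le y\,r(2y/\rho)\le y_+$ for all real $y$. By Cauchy--Schwarz, $\sum_{j\in H}P_j\langle\bv,\ba_j\rangle_+\le\sqrt{\cP(H)}\le\rho/4$. Hence
\begin{equation}\label{eq:signal}
\langle\bv,\w(\mu)\rangle\ge\beta\Big(\frac{7\rho}8-\frac\rho8-\frac\rho4\Big)=\frac{\beta\rho}2 .
\end{equation}

\textbf{Passing to one Boolean model.} For $f\sim\mu$, Lemma~\ref{lem:couple} and independence give
\begin{equation}\label{eq:three}
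\E\|\y(f)-\bar\y\|^2\le8\beta\tau n=\frac{\eta\rho^2}{100},\qquad
\E\|\w(f)-\w(\mu)\|^2\le\beta\sum_jP_j^2\|\ba_j\|^2\le\alpha\beta d,\qquad
\E\,\E_\cP f\le\beta .
\end{equation}
By Markov's inequality, each quantity exceeds four times its bound with probability at most $\frac14$. So some Boolean $f$ satisfies
\begin{equation}\label{eq:good}
\|\y(f)-\bar\y\|\le\xi:=\frac{\rho\sqrt\eta}5,\qquad \|\w(f)-\w(\mu)\|\le2\sqrt{\alpha\beta d}\le\frac{\beta\rho}4,\qquad \E_\cP f\le4\beta .
\end{equation}
Since $0\le\mu_j\le\beta$, we have $\|\w(\mu)\|\le\beta/2$, and therefore $\|\w(f)\|\le\beta$.

\textbf{The two alternatives.} If $\bar\y=0$, then $\|\y(f)\|^2\le\xi^2\le\eta$ and (ii) holds. Otherwise \eqref{eq:signal} and \eqref{eq:good} give $\|\Pi\w(f)\|\ge\langle\bv,\w(f)\rangle\ge\beta\rho/4$. If (i) fails, then
\[
0\le\langle\y(f),\w(f)\rangle\le-s\,\frac{\beta\rho}4+\xi\beta .
\]
Thus $s\le4\xi/\rho$ and $\|\y(f)\|\le s+\xi\le5\xi/\rho=\sqrt\eta$, which is (ii).\qed

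\medskip
The hard model need not have an exponentially long description.

\begin{proposition}
For uniform masks and $\beta=1$, the model in Theorem~\ref{thm:rank} can be chosen to have a Boolean circuit of size $d^{O(1)}n^2/\eta$.
\end{proposition}
\begin{proof}
The vector $\mu$ is a clipped linear function of the mask, except on $|H|=O(n^2/\eta)$ masks. A circuit of the stated size therefore computes multiples $\tilde\mu_j\in[0,1]$ of $2^{-B}$ with $|\tilde\mu_j-\mu_j|\le2^{-2d-6}$, where $d\le B=O(d)$. The two product laws are within total variation distance $2^{-d-6}$.

The three random quantities in \eqref{eq:three} lie in $[0,4]$, and their final bounds are all at least $2^{-d}$. Keep the centers $\bar\y$ and $\w(\mu)$ fixed and draw $f\sim\tilde\mu$. Each bound increases by a factor of at most $17/16$.

Each quantity is a polynomial of degree at most $2n$ in the values of $f$, so $2n$-wise independence gives the same expectations. Take $f_j=\mathbf 1[g(j)<2^B\tilde\mu_j]$, where $g$ is a random polynomial of degree less than $2n$ over the field with $2^B$ elements. Here masks and field elements are identified with integers. Markov's inequality shows that \eqref{eq:good} holds with probability at least $1-3\cdot\frac{17}{64}>0$. The rest of the proof uses no other property of $f$.
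\end{proof}

\subsection{Proof of Corollary~\ref{cor:jac}, Corollary~\ref{cor:tight} and Theorem~\ref{thm:width}}\label{app:cors}
\begin{lemma}\label{lem:sound}
If $Y$ is the report \eqref{eq:topk} of the top $K$ coordinates of $\hat\w$, with ties broken arbitrarily, then
\[
\langle\y(f),\w(f)\rangle\ge\|\Pi\w(f)\|/d-2\,\E\|\hat\w-\w(f)\| .
\]
In particular, $Y$ is sound if $\E\|\hat\w-\w(f)\|\le\rho/(8d)$ for all $f$.
\end{lemma}
\begin{proof}
Write $\w=\w(f)$. Let $U$ be the report of a uniformly random $K$-set. By symmetry, $\E U=0$ and $\E UU^\top=\Pi/(d-1)$. Let $X=\langle U,\w\rangle$ and let $X_*\ge0$ be its maximum. Since $X\ge-\|\Pi\w\|$,
\[
0\le\E\big[(X_*-X)(X+\|\Pi\w\|)\big]=X_*\|\Pi\w\|-\|\Pi\w\|^2/(d-1).
\]
So $X_*\ge\|\Pi\w\|/d$. The report $Y$ maximizes the inner product with $\hat\w$, whence $\langle Y,\w\rangle\ge X_*-2\|\hat\w-\w\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jac}]
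By Appendix~\ref{app:dist}, the hypotheses of Theorem~\ref{thm:rank} hold with $\beta=1$ in each case. Soundness excludes (i). Alternative (ii) gives \eqref{eq:jac}, by \eqref{eq:topk} and $|S\cup S'|\ge K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Here $\alpha=2^{-d}$ and $\rho^2\ge1/12$. Take $\beta=256Ad^3/(\rho^2n)$, which is at most $1$ if $C=3072$. The hypotheses of Theorem~\ref{thm:rank} become
\[
n\le4Ad^22^d\qquad\text{and}\qquad n\le2^{-22}\rho^6\eta\,2^d/(Ad^3).
\]
Both hold if $c$ is small. The resulting model has $\E_\cP f\le4\beta$, so $\E\|\hat\w-\w(f)\|\le\sqrt{4A\beta d/n}=\beta\rho/(8d)$. Lemma~\ref{lem:sound} excludes (i), and (ii) gives \eqref{eq:jac}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
(a) We have $p\le d^{-1/(1-\nu)}\le d^{-1-\nu}$. Let $D=\lceil4/\nu\rceil$. Query every mask with at most $D$ deletions, and let $\hat\w$ be their exact contribution to $\E[\z f(\z)]$. This takes at most $(d+1)^D$ queries. The omitted masks have mass at most $(pd)^{D+1}\le pd^{-3}$. By \eqref{eq:bessel} and \eqref{eq:binom},
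\[
\|\hat\w-\w(f)\|\le\sqrt p\,d^{-3/2}\le\rho/(8d)\qquad\text{for }d\ge576 .
\]
With a fixed rule for ties, the top-$K$ set is deterministic, and it is sound by Lemma~\ref{lem:sound}.

(b) We have $p\ge\frac12d^{-1/(1+\nu)}$, so $pd\ge\frac12d^{\nu/2}$. By \eqref{eq:binom}, $\rho^2\ge1/(18d)$ and $\alpha\le n^2\alpha\le\exp(-d^{\nu/2}/10)$. For large $d$, Theorem~\ref{thm:rank} applies with $\beta=1$ and $\eta=d^{-2}$. Soundness excludes (i), and \eqref{eq:jac} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}\label{app:list}
The cells are the $dN$ input bits, arranged in $d$ blocks. Label an output by the first index $i$ at which it exceeds $\frac12$, or by $0$ if there is none. For $\bv\in\mathcal K=[0,1]^d$, put $\mu_j=x_jv_i$ when $j$ lies in block $i$. Let $p_i(\bv,x)$ be the probability of label $i$ when the input is drawn from $\mu$.

Apply Lemma~\ref{lem:fix} with
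\[
T_i=r\Big(v_i+\frac1{d+1}-p_i\Big),\qquad Q_j=q_j(\mu),\qquad \tau=\frac{2n}{\gamma N}.
\]
At the fixed point $|H|\le\gamma N/2$, and for $1\le i\le d$,
\[
v_i>0\ \Longrightarrow\ p_i\le\frac1{d+1},\qquad\qquad v_i<1\ \Longrightarrow\ p_i\ge\frac1{d+1}.
\]
Apply Lemma~\ref{lem:couple} to the standard basis vector indexed by the label. Since $2\delta(\mu)\le2\tau n=4n^2/(\gamma N)$, some input in the support of $\mu$ has each label probability within $2n/\sqrt{\gamma N}$ of the corresponding $p_i$. Fix this input and consider an accurate output.

If its label is $i\ge1$, then block $i$ has positive average. So $v_i>0$ and $p_i\le1/(d+1)$.

If its label is $0$, then every block has average at most $1-\gamma$. A block with $v_i=1$ would have average at least $1-\gamma/2$. So all $v_i<1$, and $p_0=1-\sum_{i\ge1}p_i\le1/(d+1)$.

An output is no more likely than its label, which proves the first claim. A $d$-pseudodeterministic algorithm has, on every input, an accurate output of probability at least
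\[
\frac{d+1}{d(d+2)}=\frac1{d+1}+\frac1{d(d+1)(d+2)} .
\]
The query bound follows.\qed

\end{document}
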